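# Smoothed Simultaneous Perturbation Estimation with Time-Varying Losses: Exact Convergence Thresholds for Power-Law Smoothing

Claude

*Autonomous unpublished manuscript*

*Abstract:* In smoothed simultaneous perturbation stochastic approximation (SPSA), each search direction combines the preceding direction, with weight $\rho_k$, and a new two-measurement gradient estimate. Spall and Cristion (1994) proved almost sure convergence for time-varying losses when $\rho_k$ vanishes faster than the gain and the iterates satisfy prior bounds. This paper gives a convergence theorem that allows $\rho_k\to1$, and shows that it is exact for a broad family of power laws. Let the gain, the perturbation size and $1-\rho_k$ be proportional to $k^{-\alpha}$, $k^{-\gamma}$ and $k^{-\beta}$, with $0\le\beta<1$, Bernoulli perturbations, and standard gain and noise conditions. Consider the smooth losses of linear to quadratic growth whose slope toward a limiting minimizer is at least of order $k^{-\sigma}$ and whose change per iteration is $O(k^{-\nu})$. For $\sigma=0$, convergence holds throughout this class, in all dimensions, if and only if $\beta<\max\{\alpha,\min(\nu,\alpha+4\gamma)\}$. For $\sigma>0$ and $\nu\le1$, it holds if and only if $\beta\le\alpha$ and $\beta+\sigma<\max(\alpha,\nu)$. Neither convexity nor bounded iterates are assumed. The threshold $\alpha+4\gamma$ comes from the bias of SPSA, which can prevent convergence on a fixed smooth convex loss.

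*Key words and phrases:* Stochastic approximation, gradient estimation, momentum, time-varying loss, adaptive control.

## 1. Introduction

### 1.1. Scope of paper

This paper asks how much across-iteration smoothing SPSA can tolerate when the loss function changes with time. It has three aims: (1) to give convergence conditions for general gain and smoothing sequences, (2) to turn these into explicit thresholds for power-law sequences, and (3) to show by counterexamples that convergence can fail at each threshold and beyond it.

### 1.2. Gradient smoothing and time-varying losses

SPSA (Spall (1992)) estimates a gradient from two noisy loss values. Spall and Cristion (S&C) (1994, 1998) use it to train a neural network controller without a model of the process. Because the target and the dynamics may change, each iteration has its own loss. S&C (1994) also introduce the smoothed algorithm. Their Proposition requires $\rho_k/a_k=O(k^{-r})$ for some $r>0$, where $a_k$ is the gain, together with bounded increments and a moment bound for the iterates. The smoothing that it covers therefore disappears quickly.

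Much more is known for a fixed loss, where smoothing is usually called momentum or direction averaging. Work with unbiased gradients goes back to Gupal and Bazhenov (1972) and Ruszczyński and Syski (1983). Gitman, Lang, Zhang and Xiao (2019) allow $\rho_k\to1$ under conditions that include $\sum a_k^2/(1-\rho_k)<\infty$. Gadat, Panloup and Saadane (2018) even allow $a_k/(1-\rho_k)\to\infty$. Vidyasagar (2025) admits the bias and growing variance of difference estimates, with momentum bounded away from one. Ye and Na (2026) use moving averages of difference estimates in a fixed constrained problem.

For changing losses, Sahu, Hogan and Wells (2026) give tracking bounds under uniform strong convexity and constant momentum. They remark that momentum may be useful when the losses stay coherent over its memory. Banman et al. (2022) show that periodic changes can destabilize momentum through parametric resonance. Ochoa, Abdelgalil and Poveda (2025) show that a non-conservative force can destabilize Nesterov's differential equation. We know of no earlier necessary and sufficient condition on the smoothing in the time-varying SPSA setting.

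### 1.3. The convergence problem

The algorithm averages over roughly $1/(1-\rho_k)$ iterations. For losses that do not flatten, and in the power-law setting of Theorem 2, our answer has a simple reading. Either the iterate must move little within this window, or both the loss must change little within it and $a_kc_k^4=o(1-\rho_k)$, where $c_k$ is the perturbation size. The last requirement has no counterpart for unbiased gradients. Flattening of the losses shortens the permissible window.

Section 2 specifies the algorithm, and Section 3 introduces the change of variables used in the analysis. Section 4 states the two theorems and proves the convergence assertions. Section 5 proves necessity, and Section 6 lists the cases left open.

## 2. Background Material: The Algorithm and Some Probabilistic Tools

Subsection 2.1 fixes notation, and Subsection 2.2 collects the standard facts that we use.

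### 2.1. Smoothed SPSA

Let $L_k:\mathbb R^p\to\mathbb R$ be deterministic losses with gradients $g_k$. We translate coordinates so that the point sought is $\theta^*=0$, and write $\theta_k$ for the estimate at iteration $k$. Given deterministic $a_k,c_k>0$ and $0\le\rho_k<1$, put $b_k=1-\rho_k$. The algorithm is
$$\theta_k=\theta_{k-1}-a_kG_k,\qquad G_k=\rho_kG_{k-1}+b_k\hat g_k,\qquad G_0=0,\tag{2.1}$$
$$\hat g_{k\ell}=\frac{L_k(\theta_{k-1}+c_k\Delta_k)-L_k(\theta_{k-1}-c_k\Delta_k)+\epsilon_k^{(+)}-\epsilon_k^{(-)}}{2c_k\Delta_{k\ell}}.\tag{2.2}$$
Here $\Delta_k$ is the random perturbation and $\epsilon_k^{(\pm)}$ are the measurement errors.

Let $\mathcal F_k$ be the history through iteration $k$, and let $E_k=E(\cdot\mid\mathcal F_k)$. Put $\bar g_k=E_{k-1}\hat g_k$ and $\xi_k=\hat g_k-\bar g_k$. Norms are Euclidean, and $C$ denotes a positive constant that may change from line to line.

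### 2.2. Probabilistic tools

A martingale whose conditional variances are almost surely (a.s.) summable converges a.s. A nonnegative adapted sequence whose conditional means are a.s. summable is a.s. summable.

Azuma's inequality states that if martingale differences in $\mathbb R^p$ have norms bounded by constants $v_j$, then their sum exceeds $x$ in norm with probability at most $2p\exp\{-x^2/(2p\sum v_j^2)\}$. The Paley–Zygmund inequality states that $P(Y\ge\frac12EY)\ge(EY)^2/(4EY^2)$ for $Y\ge0$. We also use Kolmogorov's maximal inequality for martingales, and Lévy's theorem that $P(A\mid\mathcal F_k)\to1_A$ in $L^1$ for $A\in\mathcal F_\infty$.

## 3. Overview of Approach

Subsection 3.1 rewrites (2.1) using the total effect of each gradient estimate. Subsection 3.2 evaluates the resulting quantities for power laws.

### 3.1. Effective gain and inertia

Define
$$\Lambda_k=a_k+\sum_{j>k}a_j\rho_{k+1}\cdots\rho_j,\qquad \lambda_k=\Lambda_k-a_k=\rho_{k+1}\Lambda_{k+1},\qquad w_k=b_k\Lambda_k,$$
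and, for $k\ge2$,
$$\mu_k=\frac{w_k\lambda_{k-1}}{a_{k-1}},\qquad m_k=w_k+\mu_k=\frac{w_k\Lambda_{k-1}}{a_{k-1}},\qquad N_k=\max(1,m_2,\dots,m_k).$$
The effective gain $w_k$ is the total weight that $\hat g_k$ eventually receives. The number $m_k$ measures the inertia of the recursion.

Put $z_k=\theta_k-\lambda_kG_k$ and $P_k=\Lambda_kG_k$. Then (2.1) gives exactly
$$P_k=\lambda_{k-1}G_{k-1}+w_k\hat g_k,\qquad z_k=\theta_{k-1}-P_k=z_{k-1}-w_k\hat g_k.\tag{3.1}$$

Auxiliary iterates of this kind are standard (Ghadimi, Feyzmahdavian and Johansson (2015), Sebbouh, Gower and Defazio (2021)). So is the combination of a squared distance with a mechanical energy (Alvarez (2000)). Our energy will contain a reference function $H_k$ that can be chosen freely. The choice $H_k=0$ handles rapid variation of the losses, and $H_k=L_k-\min L_k$ handles slow variation.

### 3.2. Power-law schedules

A power-law schedule is one with
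$$a_k=ak^{-\alpha},\qquad b_k=bk^{-\beta},\qquad c_k=ck^{-\gamma},\tag{3.2}$$
where $a,c,\alpha,\gamma>0$, $0<b\le1$ and $0\le\beta<1$. Put $B_k=b_1+\dots+b_k$.

**Lemma.** *Under (3.2), for fixed $t\in\mathbb R$ and $h>0$,*
$$\sum_{j\ge1}j^te^{-h|B_j-B_k|}=O(k^t/b_k).\tag{3.3}$$
*Moreover, $w_k\sim a_k$ and $m_k\sim a_k/b_k$. If $\beta>0$, then $\lambda_k\sim\mu_k\sim a_k/b_k$ and $\mu_{k+1}/\mu_k=1+O(1/k)$.*

**Proof.** For $k/2\le j\le2k$ we have $|B_j-B_k|\ge b_k|j-k|/2$, which gives the stated bound for these terms. For all other $j$ we have $|B_j-B_k|\ge C^{-1}\max(j,k)^{1-\beta}$, so their contribution decays faster than any power of $k$. This proves (3.3).

Put $\ell_k=a_k/b_k$. Then
$$\ell_k-a_k-\rho_{k+1}\ell_{k+1}=(\ell_k-a_k)-(\ell_{k+1}-a_{k+1})=O(\ell_k/k),$$
whereas $\Lambda_k-a_k-\rho_{k+1}\Lambda_{k+1}=0$. Subtracting, iterating and using (3.3) gives $\Lambda_k=\ell_k\{1+O(1/(kb_k))\}$. The asymptotic equivalences follow.

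Also $\Lambda_{k+1}-\Lambda_k=w_{k+1}-a_k=O(\Lambda_k/k)$. Since $\mu_k=b_k\rho_k\Lambda_k^2/a_{k-1}$, the last assertion follows. ∎

## 4. Convergence of the Smoothed Estimate

Subsection 4.1 treats general sequences. Subsection 4.2 gives the exact power-law thresholds under conditions on the losses and the noise alone.

### 4.1. General gain and smoothing sequences

Fix $q\in[0,2]$ and put $\Gamma_k=(1+\|\theta_{k-1}\|)^q$. Choose deterministic functions $H_k\ge0$ whose gradients have a common Lipschitz constant $M$ and which satisfy $H_k(0)\to0$. Define
$$e_k=\bar g_k-\nabla H_k(\theta_{k-1}),$$
$$R_k=w_km_k\|e_k\|^2+\big[\mu_{k+1}H_{k+1}(\theta_{k-1})-\mu_kH_k(\theta_{k-1})\big]^+.$$
We use the following conditions.

**A.1.** $\Lambda_k<\infty$, $w_k\to0$, and $\sum_kw_k^2E_{k-1}\|\hat g_k\|^2/(N_k+\|\theta_{k-1}\|^2)<\infty$ a.s.

**A.2.** For each $\varepsilon>0$ there are numbers $0<\delta_k(\varepsilon)\le N_k/m_k$ with $\sum_kw_k\delta_k(\varepsilon)/N_k=\infty$ such that, a.s. for all large $k$,
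$$\|\theta_{k-1}\|\ge\varepsilon\quad\Longrightarrow\quad\theta_{k-1}^T\bar g_k\ge\delta_k(\varepsilon)\Gamma_k.$$

**A.3.** For all $\varepsilon,\eta>0$, $\sum_k[R_k-\eta w_k\delta_k(\varepsilon)\Gamma_k]^+<\infty$ a.s.

**A.4.** Either $\sup_kN_k<\infty$, or else $\liminf_k\mu_k/N_k>0$ and $\liminf_k\inf_{\|\theta\|\ge\varepsilon}H_k(\theta)>0$ for every $\varepsilon>0$.

Conditions A.1 and A.2 are the usual variance and steepness requirements, written in terms of the effective gain. Condition A.3 limits the energy supplied by changes in the weighted reference function and by the part of the mean gradient estimate that it does not explain. Condition A.4 excludes flattening of $H_k$ when the inertia is unbounded. Model III in Section 5 shows why such a restriction is needed.

**Theorem 1.** *Under A.1–A.4, $\theta_k\to0$ a.s.*

**Proof.** Let
$$V_k=\tfrac12\|z_k\|^2+\tfrac12\|P_k\|^2+2\mu_{k+1}H_{k+1}(\theta_{k-1}).$$
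Put $t_k=w_k/m_k=a_{k-1}/\Lambda_{k-1}\le1$. Throughout, $k$ is so large that $Mw_k\le1/4$.

*Step 1: a one-step inequality.* In this step $a,\lambda,G$ stand for $a_{k-1},\lambda_{k-1},G_{k-1}$. By (3.1), the first two terms of $V_k$ change from time $k-1$ to time $k$ by
$$-(a\lambda+\tfrac12a^2)\|G\|^2+w_k(2\lambda G-\theta_{k-1})^T\hat g_k+w_k^2\|\hat g_k\|^2.$$
Since $\theta_{k-2}=\theta_{k-1}+aG$ and $\mu_ka=w_k\lambda$,
$$2\mu_k\{H_k(\theta_{k-1})-H_k(\theta_{k-2})\}\le-2w_k\lambda G^T\nabla H_k(\theta_{k-1})+Mw_ka\lambda\|G\|^2.$$
Also $2w_k\lambda G^Te_k\le\frac14a\lambda\|G\|^2+4w_k\mu_k\|e_k\|^2$ and $(a\lambda+a^2)\|G\|^2=t_k\|P_{k-1}\|^2$. Combining these gives
$$V_k-V_{k-1}\le-w_k\theta_{k-1}^T\bar g_k-\tfrac12t_k\|P_{k-1}\|^2+4R_k+Z_k,\tag{4.1}$$
where $Z_k=w_k(2\lambda G-\theta_{k-1})^T\xi_k+w_k^2\|\hat g_k\|^2$.

Both $\theta_{k-1}=z_{k-1}+\lambda G$ and $2\lambda G-\theta_{k-1}=\lambda G-z_{k-1}$ have squared norm at most $4V_{k-1}$. By A.1 and Subsection 2.2, the series $\sum_kZ_k/(N_k+V_{k-1})$ therefore converges a.s.

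*Step 2: the drift.* Nonnegativity of $H_k$ and the Lipschitz bound give $\|\nabla H_k\|^2\le2MH_k$. Hence
$$H_k(y)\le2H_k(x)+M\|y-x\|^2.\tag{4.2}$$
Fix $0<\eta<1$. Since $H_k(0)\to0$, we can choose $\varepsilon$ with $\varepsilon^2\le\eta/16$ such that, for large $k$,
$$H_k\le\eta\quad\text{and}\quad\varepsilon\|\nabla H_k\|\le\eta/16\qquad\text{on }\{\|\theta\|<\varepsilon\}.$$
Write $\delta_k=\delta_k(\varepsilon)$. By A.3, $5R_k\le(\eta/32)w_k\delta_k\Gamma_k+s_k$, where $s_k\ge0$ is a.s. summable. Let $D_k$ be the right side of (4.1) minus $Z_k+s_k$.

If $\|\theta_{k-1}\|\ge\varepsilon$, then A.2 gives $D_k\le-\frac12w_k\delta_k$.

If $\|\theta_{k-1}\|<\varepsilon$, then $\Gamma_k\le4$ and
$$w_k|\theta_{k-1}^T\bar g_k|\le w_k\eta/16+w_k\varepsilon\|e_k\|\le w_k\eta/16+t_k\varepsilon^2+R_k.$$
Each of $w_k$, $t_k$ and $w_k\delta_k$ is at most $t_kN_k$. Thus
$$D_k\le t_k\big(\tfrac14\eta N_k-\tfrac12\|P_{k-1}\|^2\big).$$
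When $\|P_{k-1}\|^2\ge\eta N_k$, this is at most $-\frac14\eta w_k\delta_k$. Otherwise $D_k\le\eta N_k$, and (4.2), applied with $\theta_{k-2}-\theta_{k-1}=t_kP_{k-1}$, gives
$$V_{k-1}\le\varepsilon^2+\tfrac32\|P_{k-1}\|^2+4\mu_k\eta+2Mw_k\|P_{k-1}\|^2\le7\eta N_k.$$

*Step 3: convergence.* Put $X_k=\log(1+V_k/N_{k+1})$. Since $N_k$ is nondecreasing,
$$X_k-X_{k-1}\le\frac{V_k-V_{k-1}}{N_k+V_{k-1}}\le\frac{D_k}{N_k+V_{k-1}}+\zeta_k,$$
where $\sum\zeta_k$ converges a.s. By Step 2, for large $k$ the term containing $D_k$ is at most $\eta$. When $X_{k-1}>7\eta$, it is at most $-\frac14\eta e^{-X_{k-1}}w_k\delta_k/N_k$.

If $X_k$ stayed above $7\eta$ from some time on, it would be bounded above, and A.2 would then force $X_k\to-\infty$. So $X_k\le7\eta$ infinitely often. Summing from the most recent such time gives $\limsup X_k\le8\eta$.

Letting $\eta\to0$ along a sequence yields $V_{k-1}/N_k\to0$ a.s. If $N_k$ is bounded, the conclusion follows from $\|\theta_{k-1}\|^2\le4V_{k-1}$. In the other case of A.4 we obtain $H_k(\theta_{k-2})\to0$, and again $\theta_k\to0$. ∎

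Theorem 1 recovers the Proposition of S&C (1994). The proof there draws three facts from its conditions: $\rho_k/a_{k-1}\to0$; $E\|\hat g_k\|^2=O(c_k^{-2})$; and, by a Borel–Cantelli argument, the contribution of the bias to $\theta_{k-1}^T\bar g_k$ is eventually below any fixed fraction of the steepness bound $\delta_k$.

The first fact gives $w_k\sim m_k\sim a_k$, so $N_k$ is bounded. Take $H_k=0$ and $q=0$. The second fact and $\sum(a_k/c_k)^2<\infty$ then give A.1 and $\sum ER_k<\infty$. The third gives A.2 with $\min(\delta_k/2,1/m_k)$. For nonincreasing gains the first fact can be replaced by $\sup_k\rho_k<1$, since $w_k$ and $m_k$ are then still of exact order $a_k$.

### 4.2. Exact thresholds for power laws

For $\sigma\ge0$ and $0\le\nu\le\infty$, let $\mathcal P(\sigma,\nu)$ be the class of problems that satisfy the following conditions for some $K<\infty$ and $q\in[1,2]$. The dimension and the initial point are arbitrary.

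**P.0.** The components of $\Delta_k$ are independent symmetric $\pm1$ variables, independent of $\mathcal F_{k-1}$. The difference $\epsilon_k^{(+)}-\epsilon_k^{(-)}$ has mean zero given $\mathcal F_{k-1}$ and $\Delta_k$. Its second moment given $\mathcal F_{k-1}$ is at most $K(1+\|\theta_{k-1}\|^2)$.

**P.1.** Each $L_k$ is $C^3$, its second and third derivatives are bounded by $K$, and $\|g_k(\theta)\|\le K(1+\|\theta\|)^{q-1}$.

**P.2.** For each $\varepsilon>0$ there is a $\delta(\varepsilon)>0$ such that, for all large $k$, $\theta^Tg_k(\theta)\ge\delta(\varepsilon)k^{-\sigma}\|\theta\|^q$ on $\{\|\theta\|\ge\varepsilon\}$.

**P.3.** $|L_{k+1}(\theta)-L_k(\theta)|\le Kk^{-\nu}(1+\|\theta\|)^q$. The value $\nu=\infty$ means that the loss is fixed.

Condition P.2 allows nonconvex losses and moving minimizers that tend to zero. The exponent $\sigma$ measures flattening. When $\nu=0$, P.3 adds no restriction to P.1, because additive constants in $L_k$ do not affect the algorithm.

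We assume
$$\alpha-\gamma>\tfrac12,\qquad\alpha+\sigma\le1,\qquad\sigma<2\gamma.\tag{4.3}$$
These are the power-law forms of the conditions $\sum(a_k/c_k)^2<\infty$, $\sum a_k\delta_k=\infty$ and $c_k^2/\delta_k\to0$ of S&C (1994). Call a schedule *admissible* for a class if $\theta_k\to0$ a.s. for every problem in the class.

**Theorem 2.** *Let (3.2) and (4.3) hold, so in particular $0\le\beta<1$.*

*(a) For $\sigma=0$ and $0\le\nu\le\infty$, the schedule is admissible for $\mathcal P(0,\nu)$ if and only if*
$$\beta<\max\{\alpha,\ \min(\nu,\alpha+4\gamma)\}.$$

*(b) For $\sigma>0$ and $0\le\nu\le1$, the schedule is admissible for $\mathcal P(\sigma,\nu)$ if and only if*
$$\beta\le\alpha\quad\text{and}\quad\beta+\sigma<\max(\alpha,\nu).$$

**Proof of sufficiency.** Taylor's formula, P.0 and P.1 give
$$\|\bar g_k-g_k(\theta_{k-1})\|\le Cc_k^2,\qquad E_{k-1}\|\hat g_k\|^2\le Cc_k^{-2}(1+\|\theta_{k-1}\|^2).$$
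Thus A.1 follows from the Lemma and (4.3). Since $q\ge1$ and $\sigma<2\gamma$, the implication in A.2 holds with $\delta_k(\varepsilon)=\delta'(\varepsilon)k^{-\sigma}$ for some $0<\delta'(\varepsilon)\le1$.

If $\beta\le\alpha$, then $N_k$ is bounded, and the series in A.2 diverges by (4.3). If $\beta>\alpha$, we are in case (a). Then $N_k\sim\mu_k\sim a_k/b_k$, and the series diverges because $\sum b_k=\infty$.

Suppose first that $\beta+\sigma<\alpha$, and take $H_k=0$. Since $2q-2\le q$,
$$R_k\le Ca_kk^{\beta-\alpha}\Gamma_k=o(a_kk^{-\sigma})\Gamma_k.$$
So A.3 holds, as does the first alternative of A.4.

In all remaining cases we have $\beta\ge\alpha-\sigma>0$ and
$$\beta+\sigma<\min(1,\nu,\alpha+4\gamma).\tag{4.4}$$
By P.2, for large $k$ the loss $L_k$ attains its minimum, and its minimizers tend to zero. Take $H_k=L_k-\min L_k$ for such $k$, and $H_k=0$ before that. Then $H_k(0)\to0$, and P.1 and P.3 give, for large $k$,
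$$H_k(\theta_{k-1})\le C\Gamma_k,\qquad|H_{k+1}-H_k|(\theta_{k-1})\le Ck^{-\nu}\Gamma_k.$$
By the Lemma and (4.4),
$$R_k\le Ck^{\beta-\alpha}\big(k^{-\alpha-4\gamma}+k^{-\nu}+k^{-1}\big)\Gamma_k=o(a_kk^{-\sigma})\Gamma_k.$$
This proves A.3.

Finally, $N_k$ is unbounded only when $\sigma=0$. Integrating P.2 along rays from radius $\varepsilon/2$ then bounds $H_k$ below on $\{\|\theta\|\ge\varepsilon\}$, which gives A.4. Theorem 1 now applies. Necessity is proved in Section 5. ∎

As an illustration, take the commonly used exponents $\alpha=.602$ and $\gamma=.101$, with $\sigma=0$. The condition of S&C (1994) requires $\rho_k$ to vanish faster than $k^{-.602}$. Theorem 2 permits $\rho_k=1-bk^{-\beta}$ for every $\beta<.602$, however fast the losses vary, and the guarantee fails at $\beta=.602$. For a fixed loss every $\beta<1$ is admissible, since $\alpha+4\gamma=1.006$. With $\gamma=.05$ instead, the fixed-loss threshold is $.802$.

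## 5. Counterexamples at and beyond the Thresholds

### 5.1. Preliminaries

Under (3.2) and (4.3), we construct four problems. In each, convergence fails with probability at least $1/2$.

| Model | Range | Class containing it | Dimension |
|---|---|---|---|
| I | $\beta>\alpha$, $\beta\ge\nu$ | $\mathcal P(0,\nu)$ | 1 |
| II | $\beta\le\alpha$, $\beta+\sigma\ge\max(\alpha,\nu)$ | $\mathcal P(\sigma,\nu)$ | 2 |
| III | $\beta>\alpha$, $\sigma>0$, $\nu\le1$ | $\mathcal P(\sigma,\nu)$ | 1 |
| IV | $\beta\ge\alpha+4\gamma$ | $\mathcal P(0,\infty)$ | 6 |

Models I, II and IV cover the complement of the condition in Theorem 2(a). Models II and III cover the complement of the condition in Theorem 2(b). Models I–III have no measurement noise. Symbols introduced within a model are local to it.

Put $u_k=\theta_k-\theta_{k-1}$, $\omega_k=(a_kb_k)^{1/2}$ and $\tilde\rho_k=\rho_ka_k/a_{k-1}$. Then (2.1) becomes
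$$u_k=\tilde\rho_ku_{k-1}-\omega_k^2\hat g_k.\tag{5.1}$$
When $\alpha<\beta<1$,
$$k^{-1}+\omega_k^2=o(b_k),\qquad b_k=o(\omega_k),\qquad\tilde\rho_k=1-b_k+O(1/k).\tag{5.2}$$
Let $U$ be a smooth, even, convex function with $U(t)=t^2/2$ for $|t|\le1$ and $U'$ constant on $[2,\infty)$.

### 5.2. The four models

#### Model I: A Resonant Minimizer

Let $L_k(\theta)=\frac12(\theta-\theta_k^*)^2$, so that $\hat g_k=\theta_{k-1}-\theta_k^*$. Start at $\theta_0=1$, and choose the numbers $\theta_k^*$ to make $\theta_k=\cos\phi_k$, where $\phi_k=\sum_{j\le k}\omega_j$. This sequence does not converge.

By (5.1), for $k\ge2$,
$$\theta_k^*=\Big[1-\frac{1-\cos\omega_k+\tilde\rho_k(1-\cos\omega_{k-1})}{\omega_k^2}\Big]\cos\phi_{k-1}-\frac{\sin\omega_k-\tilde\rho_k\sin\omega_{k-1}}{\omega_k^2}\sin\phi_{k-1}.$$
The bracket is $O(b_k)$ by (5.2). The numerator of the second coefficient is $\omega_k-\tilde\rho_k\omega_{k-1}+O(b_k\omega_k^3)$, and
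$$\tilde\rho_k\omega_{k-1}/\omega_k=1-b_k+\frac{\beta-\alpha}{2k}+O(b_k/k).$$
Hence
$$\theta_k^*=-\eta_k\sin\phi_{k-1}+O(b_k),\qquad\eta_k=\frac{b_k-(\beta-\alpha)/(2k)}{\omega_k}.$$

It follows that $\theta_k^*\to0$ and $|\theta_{k+1}^*-\theta_k^*|=O(b_k)=O(k^{-\nu})$. Thus P.0–P.3 hold with $q=2$ and $\sigma=0$. ∎

#### Model II: A Rotating Loss

Here the loss drives the iterate around a circle, and the lag in the smoothed gradient offsets the inward slope. Note that $\beta\ge\alpha-\sigma>0$ and that $a_k/b_k$ is bounded.

*Construction.* Identify $\mathbb R^2$ with $\mathbb C$, and write $\langle\cdot,\cdot\rangle$ for the real inner product. Choose a smooth $2\pi$-periodic $W\ge0$ with $W'(\psi)=-e^{-20\psi}$ for $|\psi|\le\frac12$. Let
$$Y=\{ie^{i\psi}e^{-20\psi}/r:\ |\psi|\le\tfrac12,\ \tfrac14\le r\le4\}.$$
Any two elements of $Y$ make an angle of at most one radian. Their inner product therefore lies in a fixed interval $[K_1,K_2]$ with $K_1>0$.

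Choose a smooth $F$ with $F(r)=r^2$ near zero, $F'>0$ on $(0,\infty)$, $F'$ constant for large $r$, and
$$rF'(r)\le K_1/2\ \text{ on }[\tfrac14,0.9],\qquad rF'(r)\ge2K_2\ \text{ on }[1.1,4].$$
Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,\frac18]$ and to $1$ on $[\frac14,\infty)$. For a small $\kappa>0$ and a large integer $n$, put
$$\Omega_k=\kappa k^{(\alpha-\beta-\sigma)/2}\le\kappa,\qquad d_k=\frac{a_k}{b_k}\Omega_k^2=\frac{\kappa^2a}{b}k^{-\sigma},\qquad\phi_k=\sum_{j=n+1}^kw_j\Omega_j.$$
Start at $\theta_0=1$. Set $L_k=0$ for $k\le n$, and for $k>n$ set
$$L_k(re^{i\varphi})=d_kF(r)+\Omega_k\chi(r)W(\varphi-\phi_{k-1}).$$

The derivatives of orders one to three are $O(\Omega_k)$, and the radial derivative is at least $d_kF'(r)$. For $k>n$,
$$|L_{k+1}-L_k|\le C\{w_k\Omega_k^2+(1+r)/k\}\le Ck^{-\nu}(1+r),$$
because $\nu\le\beta+\sigma\le1$. So the problem belongs to $\mathcal P(\sigma,\nu)$ with $q=1$.

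*The lag term.* Below, $o(1)$ denotes a quantity that can be made uniformly small by taking first $\kappa$ small and then $n$ large.

We have $|\hat g_k|\le C\Omega_k$. By (3.3), $|G_k|\le C\Omega_k$, and so $|\theta_k-z_k|\le C\kappa$. Put $\psi_k=\arg(z_ke^{-i\phi_k})$, and let $\tau$ be the first $k>n$ at which
$$\tfrac12\le|z_k|\le2,\qquad|\psi_k|\le\tfrac14\tag{5.3}$$
fails. For $n<k\le\tau$,
$$-\bar g_k=\Omega_ke^{i\phi_{k-1}}\{y_k+o(1)\},\tag{5.4}$$
where $y_k\in Y$ corresponds to the polar coordinates of $\theta_{k-1}e^{-i\phi_{k-1}}$.

Write $G_k=\sum_{j=n+1}^kp_{kj}\hat g_j$ with $p_{kj}=b_j\rho_{j+1}\cdots\rho_k$. These weights sum to $1-\pi_k$, where $\pi_k=\rho_{n+1}\cdots\rho_k$. By (3.3), $\sum_jp_{kj}^2\Omega_j^2\le Cb_k\Omega_k^2$. Azuma's inequality and a union bound then give, with probability tending to one as $n\to\infty$,
$$\Big|\sum_jp_{kj}\xi_j\Big|\le b_k^{1/4}\Omega_k\quad\text{for all }k>n.$$

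Next, $w_j\Omega_j\le C\kappa b_j$, and $|\Omega_j-\Omega_k|\le\Omega_j(B_k-B_j)/(kb_k)$ for $j<k$. Hence
$$|\Omega_je^{i\phi_{j-1}}-\Omega_ke^{i\phi_{k-1}}|\le o(1)\,\Omega_j(1+B_k-B_j).$$
Combining these bounds with (3.3) and (5.4), we obtain for $n<k\le\tau$
$$\lambda_{k-1}\langle G_{k-1},\bar g_k\rangle=d_k\{S_k-K_1\pi_{k-1}+o(1)\},$$
where $S_k=K_1\pi_{k-1}+\sum_jp_{k-1,j}\langle y_j,y_k\rangle$ lies in $[K_1,K_2]$.

*Confinement.* Put $r=|z_{k-1}|$. Since $\sigma<2\gamma$, we have $\langle\theta_{k-1},\bar g_k\rangle=d_k\{rF'(r)+o(1)\}$. Thus (3.1) gives, for $n<k\le\tau$,
$$\tfrac12|z_k|^2-\tfrac12|z_{k-1}|^2=w_kd_k\{S_k-rF'(r)+o(1)\}+Z_k',$$
$$\psi_k-\psi_{k-1}=w_k\Omega_k\{e^{-20\psi_{k-1}}/r^2-1+o(1)\}+Z_k''.$$

Each remainder, stopped at $\tau$, consists of a martingale difference bounded by $Cw_k$ and a term $O(w_k^2)$. The remainder $Z_k'$ also contains $-K_1w_kd_k\pi_{k-1}$, whose absolute sum is at most $C\kappa^2\sum b_k\pi_{k-1}\le C\kappa^2$. Since $\sum w_k^2<\infty$, Kolmogorov's inequality shows that all partial sums of both remainders are $o(1)$, with probability tending to one.

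The first expression in braces is positive for $r\le0.9$ and negative for $r\ge1.1$. The second is positive for $\psi_{k-1}\le-\frac18$ and negative for $\psi_{k-1}\ge\frac18$. We start from $|z_n|=1$ and $\psi_n=0$, and single steps are $o(1)$. To leave (5.3), one coordinate would have to cross a zone of fixed width against its drift, which the bound on the remainders excludes.

Thus, for suitable $\kappa$ and $n$, we have $\tau=\infty$ and $|\theta_k|\ge\frac14$ for all $k$, with probability at least $1/2$. ∎

#### Model III: A Slowly Raised Step in a Flattening Loss

Let $S$ be smooth and nonincreasing, with $S'=-1$ on $[-1,1]$ and $S'=0$ outside $[-2,2]$. We construct the losses in stages. During stage $J$, put $\varepsilon=1/J$ and
$$L_k(\theta)=k^{-\sigma}U(\theta)+h_k\varepsilon^3S\big((\theta-x_k)/\varepsilon\big),$$
where $0\le h_k\le1$ and $|x_k|\le4\varepsilon$. Within a stage, $h_k$ and $x_k$ change by at most $1/k$ per iteration, and $h_k=0$ at both ends of the stage.

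Any such sequence belongs to $\mathcal P(\sigma,1)$ with $q=1$. The recursion is deterministic, and $\hat g_k$ is the average of $L_k'$ over $[\theta_{k-1}-c_k,\theta_{k-1}+c_k]$.

*Raising the step.* Begin the stage with $h_k=0$ and $x_k=4\varepsilon$. If keeping $h_k=0$ forever would not give $\theta_k\to0$, do so, and the counterexample is complete. Otherwise wait until a time, as late as we please, after which that trajectory always has $|\theta_{k-1}|+c_k<\varepsilon$. Then raise $h_k$ to one. This does not affect the trajectory, because the added term is constant on $(-\infty,2\varepsilon]$.

*Moving the step.* Next decrease $x_k$ at the permitted rate, going no lower than $-4\varepsilon$. Freeze it at the first time $n$ with $\theta_n\ge x_n$.

Such a time exists. Otherwise $\theta_k<-4\varepsilon$ eventually, so $\hat g_k$, and then $G_k$, would eventually be at most $-C^{-1}k^{-\sigma}$. By (4.3) this would give $\theta_k\to+\infty$, a contradiction.

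Since $|u_k|\le Ca_k$, we have $\theta_n-x_n=o(1)$. Also $u_n\ge-C/n=-o(\omega_n)$. Here and below, $n\to\infty$ with $\varepsilon$ fixed.

*The excursion.* Put $T=2+9/\varepsilon^2$ and consider $n\le j\le k\le n+T/\omega_n$. By (5.2), every product of consecutive $\tilde\rho_i$ in this window is $1-o(1)$, and $\omega_i/\omega_n\to1$ uniformly. Moreover,
$$-\hat g_i\ge\varepsilon^2\,1\{|\theta_{i-1}-x_n|\le\varepsilon/2\}-Cn^{-\sigma}.$$
Therefore (5.1) gives
$$u_k\ge(1-o(1))u_j+\tfrac12\varepsilon^2\omega_n^2\,\#\{j\le i<k:|\theta_i-x_n|\le\varepsilon/2\}-o(\omega_n).\tag{5.5}$$
Taking $j=n$ shows that the total leftward movement in the window is $o(1)$.

During the first $\lceil1/\omega_n\rceil$ steps, the iterate either stays within $\varepsilon/2$ of $x_n$ or leaves that interval on the right. In both cases some $u_j$ is at least $(\frac12\varepsilon^2-o(1))\omega_n$. This follows from (5.5) in the first case and from averaging the steps in the second.

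By (5.5), all later steps in the window are at least $\varepsilon^2\omega_n/3$ when $n$ is large. The iterate thus travels a distance of at least $3$, so $|\theta_k|\ge1$ at some time.

Now lower $h_k$ to zero and begin the next stage. It follows that $|\theta_k|\ge1$ infinitely often. ∎

#### Model IV: A Fixed Convex Loss

The $O(c_k^2)$ bias of SPSA need not be a gradient field. We arrange for it to be a rotation in a plane through the minimizer. The destabilizing effect of such forces is classical in mechanics; see Ochoa, Abdelgalil and Poveda (2025) for momentum dynamics. The last step of the proof follows the approach of Brandière and Duflo (1996) to unstable points.

*Construction.* Write $\theta=(\theta^{(1)},\theta^{(2)})\in\mathbb R^3\times\mathbb R^3$. With $\mathbf e=(1,1,1)^T/\sqrt3$, decompose $\theta^{(i)}=x^{(i)}\mathbf e+s^{(i)}$, where $s^{(i)}\perp\mathbf e$. Put $s=(s^{(1)},s^{(2)})$ and $x=x^{(1)}+ix^{(2)}\in\mathbb C$. For $v\in\mathbb R^3$, let $Q(v)=\sum_j(v_j-\bar v)^3$, where $\bar v$ is the mean of the components.

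Let $f$ be smooth and odd, with $f(t)=t$ for $|t|\le\frac12$ and $f$ constant on $[1,\infty)$. Let $\chi$ be smooth, equal to one on $[0,1]$ and to zero on $[2,\infty)$. Define
$$L^0=U(x^{(1)})+U(x^{(2)})+U(\|s\|),$$
$$L=L^0+\kappa\chi(\|s\|/\varepsilon)\{f(x^{(2)})Q(s^{(1)})-f(x^{(1)})Q(s^{(2)})\}.$$
We choose $\kappa$ large, as specified below, and then $\varepsilon<\frac12$ small.

The Hessian of $L-L^0$ is $O(\kappa\varepsilon)$. It vanishes for $\|s\|\ge2\varepsilon$, and its row and column for $x^{(i)}$ vanish when $|x^{(i)}|\ge1$. Hence $L-\frac12L^0$ is convex for small $\varepsilon$, and it has a critical point at zero. So $L$ is convex and $\theta^T\nabla L\ge\frac12\theta^T\nabla L^0$. This gives P.1 and P.2 with $q=1$ and $\sigma=0$.

Start at $\theta_0=0$, with no noise up to a large time $n$. Since $L$ is even, $\theta_n=G_n=0$. For $k>n$, let $\epsilon_k^{(+)}=-\epsilon_k^{(-)}$ be independent symmetric signs. Then P.0 holds and $\|\xi_k\|\le C/c_k$. The $x$-component of $\xi_k$ satisfies $E_{k-1}|\xi_k^x|^2\ge2/c_k^2$.

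*The mean gradient estimate.* At $\theta$, the mean estimate is $c_k^{-1}E\{\Delta L(\theta+c_k\Delta)\}$. Let $\Delta'$ be a vector of three independent symmetric signs. Then $Q(\Delta')=0$ if the signs agree, and $Q(\Delta')=-\frac{16}9\sum_j\Delta_j'$ otherwise. Expanding the cubic gives
$$EQ(v+c_k\Delta')=Q(v),\qquad c_k^{-1}E\{\Delta'Q(v+c_k\Delta')\}=\nabla Q(v)-\frac{4c_k^2}{3\sqrt3}\mathbf e.$$
Also $\nabla Q\perp\mathbf e$, and by symmetry $E\{\Delta'h(\mathbf e^T\Delta')\}$ is a multiple of $\mathbf e$ for any function $h$.

The two blocks of $\Delta$ are independent. For $\|s\|\le\varepsilon/2$ and large $k$, the two components of the mean estimate are therefore
$$\bar g^s=s+O(\|s\|^2)\quad\text{uniformly in }x,\tag{5.6}$$
$$\bar g^x=(1+iAc_k^2)x+O(\|s\|^3)\quad\text{for }|x|\le\tfrac14,\tag{5.7}$$
where $A=4\kappa/(3\sqrt3)$.

*The component $s_k$ stays small.* Choose $t$ with
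$$\max\Big(\frac{\beta-\alpha}2,\frac{1-2\gamma}6\Big)<t<\frac\alpha2-\gamma.\tag{5.8}$$
This is possible because $\beta<1<2\alpha-2\gamma$ and $1+4\gamma<2-\alpha<3\alpha$.

Put $y_k=(s_k-s_{k-1})/\omega_k$. By (5.1), (5.2) and (5.6), as long as $\|s_{k-1}\|\le\varepsilon/2$,
$$\binom{s_k}{y_k}=T_k\binom{s_{k-1}}{y_{k-1}}-\binom{\omega_k^2}{\omega_k}\{\xi_k^s+O(\|s_{k-1}\|^2)\},\qquad T_k=\begin{pmatrix}1&\omega_k\\-\omega_k&1-b_k\end{pmatrix}+o(b_k).$$
The matrices $T_k$ are deterministic.

Let $\mathcal E_k(s,y)=\|s\|^2+\|y\|^2+(b_k/\omega_k)s^Ty$. Direct expansion gives
$$\mathcal E_k\circ T_k-\mathcal E_{k-1}=-(1+o(1))b_k(\|s\|^2+\|y\|^2).$$
Hence $\|T_k\cdots T_{j+1}\|\le2e^{-(B_k-B_j)/4}$ for $k\ge j\ge n$, if $n$ is large.

Now solve the recursion from zero initial data. By (3.3), the squared bounds on the martingale increments contributing at time $k$ sum to at most $C\omega_k^2/(c_k^2b_k)=Ca_k/c_k^2$. By Azuma's inequality and (5.8), for large $n$ there is an event $\mathcal A$ of probability at least $1/2$ on which this contribution is at most $\frac12k^{-t}$ for all $k>n$.

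If $\|s_j\|\le j^{-t}$ for $j<k$, then (3.3) and (5.8) bound the nonlinear contribution by $C(\omega_k/b_k)k^{-2t}\le\frac12k^{-t}$. Induction gives $\|s_k\|\le k^{-t}$ for all $k$ on $\mathcal A$.

*The component $x_k$ is unstable.* Put $\tilde\omega_k=\omega_k(1+iAc_k^2)^{1/2}$. Then
$$\frac{\operatorname{Im}\tilde\omega_k}{b_k}\sim\tfrac12Ac^2(a/b)^{1/2}k^{(\beta-\alpha-4\gamma)/2}.$$
Since $\beta\ge\alpha+4\gamma$, we can fix $\kappa$ so that $\operatorname{Im}\tilde\omega_k\ge10b_k$ for large $k$.

Define $I_k=\bar g_k^x-(1+iAc_k^2)x_{k-1}$. Let $\zeta_k\in\mathbb C^2$ have components $x_k\pm i(x_k-x_{k-1})/\tilde\omega_k$. By (5.1) and (5.2),
$$\zeta_k=M_k\zeta_{k-1}+v_k(\xi_k^x+I_k),\qquad v_k=-\frac{\omega_k^2}{\tilde\omega_k}\binom{\tilde\omega_k+i}{\tilde\omega_k-i}.\tag{5.9}$$
Here $M_k$ is deterministic. Each entry differs from that of $\operatorname{diag}(1-i\tilde\omega_k,\,1+i\tilde\omega_k)$ by at most $(\frac12+o(1))b_k\le b_k$. For $k>n$ with $n$ large, $|1-i\tilde\omega_k|\ge1+10b_k$ and $|1+i\tilde\omega_k|\le1-9b_k$.

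If a row vector $l=(l^+,l^-)$ satisfies $|l^-|\le|l^+|$, then so does $lM_k$, and $|(lM_k)^+|\ge(1+8b_k)|l^+|$. Solve $l_{k-1}=l_kM_k$ backward from $(1,0)$ at terminal times tending to infinity, normalize by $|l_n^+|=1$, and pass to a diagonal subsequence. This gives a deterministic solution with
$$0<|l_k^+|\le\prod_{j=n+1}^k(1+8b_j)^{-1},\qquad|l_k^-|\le|l_k^+|.$$
The numbers $h_k=l_kv_k$ are nonzero, because $|\tilde\omega_k+i|>|\tilde\omega_k-i|$.

The vectors $l_k$ decay faster than any power of $k$, whereas $\zeta_k$, $\xi_k$ and $I_k$ are bounded by a power of $k$. Multiplying (5.9) by $l_k$ and summing therefore gives, for every $m\ge n$,
$$l_m\zeta_m+\sum_{k>m}h_k\xi_k^x=-\sum_{k>m}h_kI_k.\tag{5.10}$$

*Nonconvergence.* Put $\Sigma_m^2=\sum_{k>m}|h_k|^2/c_k^2$, and let $Y_m$ be either side of (5.10) divided by $\Sigma_m$. Let $\mathcal A'=\mathcal A\cap\{\theta_k\to0\}$.

On $\mathcal A'$, (5.7) gives $I_k=O(k^{-3t})$, so $\sum c_k^2|I_k|^2<\infty$ by (5.8). The Cauchy–Schwarz inequality, applied to the right side of (5.10), gives $Y_m\to0$ on $\mathcal A'$.

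On the left side of (5.10), $l_m\zeta_m/\Sigma_m$ is $\mathcal F_m$-measurable; call its modulus $y$. Given $\mathcal F_m$, the normalized noise sum has mean zero and second moment at least $2$. By Azuma's inequality its fourth moment is at most $C$. Hence
$$E_m|Y_m|^2\ge y^2+2,\qquad E_m|Y_m|^4\le C(y^4+1).$$
The Paley–Zygmund inequality gives $P(|Y_m|\ge1\mid\mathcal F_m)\ge p_0$ for a constant $p_0>0$. By Lévy's theorem,
$$P(\mathcal A'\cap\{|Y_m|\ge1\})\ge p_0P(\mathcal A')-o(1).$$
The left side tends to zero, so $P(\mathcal A')=0$. Convergence therefore fails with probability at least $1/2$. This completes Model IV and the proof of Theorem 2. ∎

## 6. Concluding Remarks

Smoothing need not vanish for SPSA to converge on time-varying losses. Within the classes of Theorem 2, the averaging window may grow as a power of $k$, and the permissible exponents are determined exactly. The limits come from four effects: resonance with a moving minimizer, outward drift caused by lag, release of energy into a flat region, and the rotational part of the SPSA bias.

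Necessity is a statement about a whole class of problems, so a particular loss may tolerate more smoothing. The counterexamples are abstract loss sequences in dimensions one, two and six, and are not derived from a specific controller. Theorem 2 does not treat $\beta\ge1$. For $\sigma>0$ and $\nu>1$, the condition for $\nu=1$ remains sufficient, but we have not determined the exact threshold. The results concern convergence only, and do not say which admissible schedule converges fastest.

## References

Alvarez, F. (2000). On the minimizing property of a second order dissipative system in Hilbert spaces. *SIAM J. Control Optim.* **38**, 1102–1119.

Banman, K., Peet-Pare, L., Hegde, N., Fyshe, A. and White, M. (2022). Resonance in weight space: covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992.

Brandière, O. and Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.* **32**, 395–427.

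Gadat, S., Panloup, F. and Saadane, S. (2018). Stochastic heavy ball. *Electron. J. Statist.* **12**, 461–529.

Ghadimi, E., Feyzmahdavian, H. R. and Johansson, M. (2015). Global convergence of the heavy-ball method for convex optimization. *Proc. European Control Conference*, 310–315.

Gitman, I., Lang, H., Zhang, P. and Xiao, L. (2019). Understanding the role of momentum in stochastic gradient methods. *Advances in Neural Information Processing Systems* **32**.

Gupal, A. M. and Bazhenov, L. G. (1972). A stochastic analog of the conjugate gradient method. *Cybernetics* **8**, 138–140.

Ochoa, D. E., Abdelgalil, M. and Poveda, J. I. (2025). On the instability of Nesterov's ODE under non-conservative vector fields. arXiv:2501.13244.

Ruszczyński, A. and Syski, W. (1983). Stochastic approximation method with gradient averaging for unconstrained problems. *IEEE Trans. Automat. Control* **28**, 1097–1105.

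Sahu, S., Hogan, C. J. and Wells, M. T. (2026). On the provable suboptimality of momentum SGD in nonstationary stochastic optimization. arXiv:2601.12238.

Sebbouh, O., Gower, R. M. and Defazio, A. (2021). Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *Proc. Conference on Learning Theory*. arXiv:2006.07867.

Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* **37**, 332–341.

Spall, J. C. and Cristion, J. A. (1994). Nonlinear adaptive control using neural networks: estimation with a smoothed form of simultaneous perturbation gradient approximation. *Statist. Sinica* **4**, 1–27.

Spall, J. C. and Cristion, J. A. (1998). Model-free control of nonlinear stochastic systems with discrete-time measurements. *IEEE Trans. Automat. Control* **43**, 1198–1210.

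Vidyasagar, M. (2025). Convergence of momentum-based optimization algorithms with time-varying parameters. arXiv:2506.11904.

Ye, J. and Na, S. (2026). Online statistical inference for derivative-free constrained stochastic optimization. arXiv:2611.31687.
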